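# EXISTENCE AND NONEXISTENCE OF EQUILIBRIUM OFFERS IN ELECTRICITY MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure strategy equilibrium in a uniform price electricity pool with a price cap. Generators with convex costs and finite capacities submit nondecreasing offer curves before an additive demand shock is realized. We assume that the shock has a continuous positive density over the whole range from zero output to shortage. Among such densities, we characterize those for which every market with individual capacities at most $K$ has an equilibrium. When our condition holds, as it does for every log-convex density, an equilibrium exists for any number of asymmetric generators and any continuous nonincreasing demand curve. When it fails, some market with inelastic demand and constant marginal costs has no equilibrium, however ties are broken. We also show that equilibrium can fail to exist in a capacity constrained duopoly with linear demand, constant marginal costs, and a normally distributed shock.

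**Key words.** electricity markets, supply function equilibrium, monotonicity constraints, existence, nonexistence

**AMS subject classifications.** 91A10, 91B26, 49K30, 90C46

## 1. Introduction.

In a wholesale electricity pool, each generator submits a curve stating how much it will produce at each price. Demand is then realized, and all output is paid the price that clears the market. The standard model of this process is the supply function equilibrium of Klemperer and Meyer [13], which Green and Newbery [9] applied to electricity. Its predictions about prices and market power presuppose that an equilibrium exists.

The existence theory has concentrated on *ex post* equilibria, in which each offer is optimal for every realization of demand. These solve a system of differential equations in which the demand distribution does not appear. Klemperer and Meyer treat identical firms. Holmberg allows capacity limits, for identical firms [11] and for firms with a common constant marginal cost [10]. Anderson and Hu [3] describe the structure of ex post equilibria for asymmetric firms, and Anderson [1] constructs an equilibrium for an asymmetric duopoly under curvature restrictions on costs and demand. A persistent difficulty, emphasized by Baldick and Hogan [7], is that market rules require nondecreasing offers, while solutions of the differential equations need not be monotone.

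Anderson and Philpott [4] and Anderson and Xu [5] analyzed the effect of this requirement on a single generator. On horizontal and vertical sections of an offer, the optimality conditions become integral conditions, and these do involve the distribution. The example in [5] also shows that there can be well separated locally optimal offers. Anderson and Xu suggest that their analysis should help in the study of equilibrium. We follow that suggestion and show that the distribution can decide whether there is an equilibrium at all.

Let the demand shock have distribution function $F$ and a density $f$ that is continuous and positive over the range from zero output to shortage. We prove that every market with individual capacities at most $K$ has a pure strategy equilibrium if and only if

$$\frac{F(\beta+t)-F(\alpha+t)}{t\,f(\beta+t)}$$

is nonincreasing in $t\in(0,K]$ for all $\alpha<\beta$ in the relevant range. Sufficiency holds for any number of generators, with different convex costs and capacities, and without concavity of demand. Necessity holds already within the class of markets with inelastic demand and constant marginal costs. It concerns the guarantee over a class of markets, so a particular market may have an equilibrium when the condition fails. We do not address uniqueness or mixed strategies.

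Pure strategy equilibria are known to fail when offers are restricted to finitely many steps, as in von der Fehr and Harbord [8], and when there are fixed costs, as in Roger and Sun [17]. Our examples have convex costs and allow every monotone curve. In the other direction, McAdams [14] obtains equilibria in discrete auctions with private information. Anderson and Holmberg [2] use a condition that demand shocks be sufficiently evenly distributed, in a model with indivisible units and private costs. We know of no earlier characterization of the kind given here.

Two of our tools are adapted from other work. We optimize an offer one unit of capacity at a time, as Nöldeke and Samuelson [15] do in screening problems, and we compare units by an interval dominance argument in the sense of Quah and Strulovici [16]. Augias [6] combines these ideas for a single decision maker. Here the comparison must hold against every curve that rivals might offer, and this is what leads to the condition above. Our treatment of ties follows the ideas of Simon and Zame [18] and Jackson and Swinkels [12].

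Section 2 sets out the model. We prove necessity in section 3 and sufficiency in section 4. In section 5, we give a duopoly with linear demand, constant marginal costs, and a normal shock that has no equilibrium.

## 2. Problem formulation and fundamentals.

Prices lie in $[0,p_M]$. Demand at price $p$ is $\varepsilon-h(p)$, where $h$ is nondecreasing and the shock $\varepsilon$ has distribution function $F$ and density $f$. We write $\bar F=1-F$. Generator $i=1,\dots,n$ has capacity $K_i>0$ and cost $C_i(q)=\int_0^q c_i(t)\,dt$, where $c_i$ is nondecreasing and $0\le c_i<p_M$ on $(0,K_i)$. These data form a *market*, and its *range* is

$$J=\Big[h(0),\ h(p_M)+\sum_i K_i\Big].$$

In our theorems $h$ is continuous. In the lemmas of this section we also allow it to have jumps.

*Assumption* 1. The restriction of $f$ to $J$ is continuous and positive.

This assumption holds throughout. We write $\underline f$ and $\overline f$ for the minimum and maximum of $f$ on $J$.

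An *offer* of generator $i$ is a nondecreasing function $b_i:(0,K_i)\to[0,p_M]$, where $b_i(t)$ is the price asked for unit $t$. Equivalently, it is the supply function $S_i(p)=|\{t:b_i(t)\le p\}|$, where $|\cdot|$ is Lebesgue measure.

Nondecreasing functions $X$ of price are taken to be right-continuous, with a specified value $X(0-)\le X(0)$. In particular, $S_i(0-)=0$ and $h(0-)=h(0)$. We call $X(0-)$ and $X(p_M)$ the *end values* of $X$, and we associate with $X$ the curve

$$\Gamma(X)=\{(x,p):0\le p\le p_M,\ X(p-)\le x\le X(p)\}.$$

Thus a jump of $X$ is a horizontal section of $\Gamma(X)$.

Given the offers, a *dispatch* consists of nondecreasing functions $P,q_0,q_1,\dots,q_n$ on $J$ with

$$\sum_{i=0}^n q_i(\varepsilon)=\varepsilon,\qquad (q_0,P)\in\Gamma(h),\qquad (q_i,P)\in\Gamma(S_i),\quad i=1,\dots,n.$$

Each $q_i$ is then Lipschitz. For shocks below $J$ the price and all outputs are zero, and for shocks above $J$ all capacity is sold at $p_M$. The expected profit of generator $i$ is $\mathbb E[Pq_i-C_i(q_i)]$.

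The offers determine the quantities except when several horizontal sections occur at the same price. A *rationing rule*, such as pro rata sharing, selects a dispatch for every profile of offers. An *equilibrium* is a pure strategy Nash equilibrium of the resulting game. A profile of offers together with a dispatch is an *outcome*.

We now fix a generator $i$ and drop its index where possible. It faces the function $X=X_i=h+\sum_{j\ne i}S_j$. We parametrize $\Gamma(X)$ by $s=x+p\in[s_0,s_M]$ and identify points with their parameters. The coordinates $x(s)$ and $p(s)$ are nondecreasing and 1-Lipschitz.

A *placement* is a nondecreasing map $\phi:(0,K_i)\to\Gamma(X)$. Its prices $b(t)=p(\phi(t))$ form an offer, with supply function $S$, and we define its *value* by

$$v(\phi;X)=\int_0^{K_i}(b(t)-c(t))\,\bar F\big(t+x(\phi(t))\big)\,dt+\int_0^{p_M}S(r)\,\bar F\big(S(r)+X(r)\big)\,dr. \tag{1}$$

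In any outcome, unit $t$ is first dispatched at the shock $e(t)=\min\{\varepsilon\in J:q_i(\varepsilon)=t\}$. The outcome therefore induces the placement $\phi(t)=(e(t)-t,\,P(e(t)))$, whose prices agree with the offer almost everywhere.

Define

$$W(t,s)=(p(s)-c(t))\,\bar F(t+x(s))+\int_{p(s)}^{p_M}\big[\bar F(t+X(r))-t f(t+X(r))\big]\,dr, \tag{2}$$

$$Z(t,s)=f(t+x(s))\,\big[(p(s)-c(t))\,x'(s)-t\,p'(s)\big].$$

The function $Z$ corresponds to the function of the same name in [4, 5], in a form that allows rivals' offers to have horizontal sections.

LEMMA 1. *In any outcome, the expected profit of a generator is the value of its induced placement. For every placement $\phi$, and for $s<s'$,*

$$v(\phi;X)=\int_0^{K_i}W(t,\phi(t))\,dt,\qquad W(t,s)-W(t,s')=\int_s^{s'}Z(t,\tau)\,d\tau. \tag{3}$$

*Proof.* Unit $t$ earns $(b(t)-c(t))\mathbf 1_{\{\varepsilon>e(t)\}}+(P-b(t))^+$. Also $\Pr(P>r)=\bar F(S(r)+X(r))$ for $r<p_M$. Taking expectations and integrating over $t$ gives (1). The first identity in (3) follows from Fubini's theorem and

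$$S\,\bar F(S+X)=\int_0^S[\bar F(t+X)-tf(t+X)]\,dt.$$

For the second, substitute $r=p(\tau)$ in (2) and differentiate with respect to $s$. ∎

Let $V(X)$ be the maximum of $v(\phi;X)$ over all placements. It is attained, by (3) and Helly's selection theorem. We call an outcome *stable* if each generator $i$ earns $V_i(X_i)$.

LEMMA 2. *Under any rationing rule, a profile of offers is an equilibrium if and only if the resulting outcome is stable.*

*Proof.* We show that $V(X)$ is the supremum of the profits available to a generator. By Lemma 1, no offer earns more. Given a placement with prices $b$, consider the offers

$$b^\eta=(1-\eta-\eta^2)\,b+\eta\,c+\eta^2p_M$$

along a sequence $\eta\downarrow0$. If $b(t)>c(t)$, then $b^\eta(t)$ tends to $b(t)$ strictly from below. Otherwise it does so strictly from above. Whatever the rule, the induced position of almost every unit therefore tends to the left end of the section of $\Gamma(X)$ at price $b(t)$ in the first case, and to the right end in the second. By (3), that end maximizes $W(t,\cdot)$ on the section. Dominated convergence completes the proof. ∎

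Since $W(t,s_M)>0$, withholding a unit altogether is strictly worse than placing it at $s_M$. Thus nothing is lost by requiring all capacity to be offered at or below the cap.

LEMMA 3. *Consider a market and a sequence of markets, all with the same price cap, capacities, and end values of $h$. Suppose that $h^k\to h$ in $L^1$, $c_i^k\to c_i$ uniformly, and $F^k\to F$ in $C^1(J)$.*

(i) *If $X^k\to X$ in $L^1$, and these functions are nondecreasing and have the end values of $X_i$, then $(x^k,p^k)\to(x,p)$ and $W^k\to W$ uniformly. Hence $V^k(X^k)\to V(X)$.*

(ii) *Suppose that market $k$ has an outcome in which every generator earns at least $V_i^k(X_i^k)-o(1)$. Then a subsequence of these outcomes converges to a stable outcome of the limit market, with the supply functions converging in $L^1$.*

*Proof.* By monotonicity, $X^k\to X$ at interior continuity points of $X$. Hence any limit of points of $\Gamma(X^k)$ lies on $\Gamma(X)$. Since $\Gamma(X)$ has exactly one point with $x+p=s$, the parametrizations converge pointwise, and therefore uniformly. Now (i) follows from (2) and (3).

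For (ii), Helly's theorem gives a subsequence along which the supply functions converge in $L^1$ and the dispatch functions converge pointwise. By the observation just made, the limit is an outcome. Profits converge by dominated convergence, so (i) shows that this outcome is stable. ∎

We also need a version of the first order conditions of [4, 5] that assumes no regularity of the curves. For a placement $\phi$, let $Q(s)=|\{t:\phi(t)\le s\}|$. We call a point of $\Gamma(X)$ *used* if it belongs to the support of $dQ$. The used points form a closed set that contains $\phi(t)$ for almost every $t$. Their prices form the support of $dS$.

LEMMA 4. *Suppose that the marginal cost is a constant $c$ and that $\phi$ is an optimal placement. Then every used point maximizes*

$$w(s)=\int_s^{s_M}Z(Q(\tau),\tau)\,d\tau.$$

*Moreover, $S(c)=0$, and every used point $(x,p)$ with $p>c$ satisfies the following:*

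(i) $x=X(p-)$;

(ii) $x-X(r)\le \overline f\,p_MK_i\big/\big(\underline f\,(r-c)\big)$ *for $c<r<p$;*

(iii) $\displaystyle\limsup_{r\uparrow p}\frac{X(p-)-X(r)}{p-r}\le\frac{S(p-)}{p-c}$.

*Proof.* By (3), the value of a placement is a constant plus $\int_{s_0}^{s_M}\int_0^{Q(s)}Z(t,s)\,dt\,ds$. Let $s^*$ maximize $w$. For $0<\eta<1$, the function $(1-\eta)Q+\eta K_i\mathbf 1_{[s^*,s_M]}$ also arises from a placement. The derivative of its value at $\eta=0$ is $K_iw(s^*)-\int w\,dQ$, which must be nonpositive. Since $w$ is continuous, every used point maximizes it.

If $S(c)>0$, there is a used point $s$ with $p(s)\le c$ and $Q(s)>0$. Let $s'=(X(c+\eta),c+\eta)$. By right-continuity, for small $\eta>0$,

$$w(s)-w(s')\le\eta\,\overline f\,\big(X(c+\eta)-X(c)\big)-\eta\,\underline f\,Q(s)<0,$$

which is a contradiction.

Part (i) holds because $Z>0$ on horizontal sections with price above $c$. For the remaining parts, note that the integral of $Z(Q(\tau),\tau)$ from $(X(r),r)$ to the used point is nonpositive. This integral is at least $\underline f(r-c)(x-X(r))-\overline fK_ip_M$, which gives (ii). As $r\uparrow p$, the function $Q$ tends to $S(p-)$ on the interior of this arc, and $f(Q+x)$ tends to a positive constant. Hence

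$$(p-c+o(1))\,(X(p-)-X(r))\le(S(p-)+o(1))\,(p-r),$$

which gives (iii). ∎

The arguments for $S(c)=0$ and for (i) can be repeated with $Q\equiv t$ and $c=c(t)$. They show, for any convex cost and any $t\in(0,K_i)$, that

$$\text{every maximizer }(x,p)\text{ of }W(t,\cdot)\text{ has }p>c(t)\text{ and }x=X(p-). \tag{4}$$

## 3. A necessary condition.

Fix a distribution, an interval $I$ on which its density is continuous and positive, and a number $K>0$. Let $\mathcal M(I,K)$ be the class of markets with this distribution, continuous $h$, range contained in $I$, and all capacities at most $K$.

*Condition* $(D_K)$. Whenever $\alpha<\beta$, $0<t<t'\le K$, and $[\alpha,\beta+t']\subset I$,

$$\frac{F(\beta+t)-F(\alpha+t)}{t\,f(\beta+t)}\ \ge\ \frac{F(\beta+t')-F(\alpha+t')}{t'f(\beta+t')}. \tag{5}$$

To interpret this, suppose that $\Gamma(X)$ has a horizontal section from $\alpha$ to $\beta$, followed by a vertical section. The numerator is the extra probability of selling unit $t$ if it undercuts the horizontal section. The denominator measures the revenue then lost on the $t$ units below it. The condition says that this trade never looks better for a later unit than for an earlier one.

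THEOREM 5. *Suppose that $(D_K)$ fails. Then $\mathcal M(I,K)$ contains a market of each of the following kinds that has no equilibrium under any rationing rule:*

(i) *a duopoly with constant marginal costs and smooth, strictly decreasing demand;*

(ii) *a market with constant marginal costs and demand that does not depend on price.*

The idea is to make a large generator nearly indifferent between a low and a high volume, while intermediate volumes are strictly worse. A very small rival then upsets either choice. Against the low volume, the rival asks a price at which it can profitably be undercut. Against the high volume, it undercuts the large generator.

*Proof.* We first construct a duopoly with a step function $h$ and no stable outcome.

*Step* 1. *Two separated optima.* Choose $\alpha,\beta,t,t'$ violating (5), and set $K_1=t'$. On $[0,K_1]$ define

$$A(q)=\int_0^q[F(\beta+t)-F(\alpha+t)]\,dt,\qquad B(q)=\int_0^q t f(\beta+t)\,dt.$$

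The function $A\circ B^{-1}$ is continuous and strictly increasing, but not concave. Its least concave majorant therefore has an affine piece, of slope $\lambda_0>0$, that touches it at both ends and lies strictly above it in between. Thus $A-\lambda_0B$ has maximizers $q_L<q_H$ with no maximizer between them.

Let $q_*=(q_L+q_H)/2$ and $\kappa=(q_H-q_L)/8$. Choose $\gamma\in(0,\lambda_0)$ so small that, for some $\zeta>0$,

$$A(q)-\lambda B(q)\le\max(A-\lambda B)-\zeta\quad\text{if }|q-q_*|\le2\kappa\text{ and }|\lambda-\lambda_0|\le\gamma. \tag{6}$$

Since $B$ is strictly increasing, the maximum of $A-\lambda B$ over $[q_*,K_1]$ strictly exceeds its maximum over $[0,q_*]$ when $\lambda=\lambda_0-\gamma$. The reverse holds when $\lambda=\lambda_0+\gamma$.

*Step* 2. *The market.* Let $\eta>0$ be small, and put $a=1-2\eta$ and $\delta=\eta^2$. The price cap is $p_M=1+\lambda$, where $\lambda\in[\lambda_0-\gamma,\lambda_0+\gamma]$ will be chosen below. Let

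$$h(p)=\begin{cases}\alpha,&0\le p<a,\\ \alpha+2\eta q_*,&a\le p<1,\\ \beta-\delta,&1\le p\le p_M.\end{cases}$$

Generator 1 has capacity $K_1$ and zero cost. Generator 2 has capacity $\delta$ and marginal cost $a$. The range is $[\alpha,\beta+K_1]\subset I$. All estimates below are for $\eta\to0$, and they are uniform in $\lambda$ and in the offers.

Consider any stable outcome. Lemma 4 gives $S_2(a)=0$. By Lemma 4(ii) with $r=1-\eta$, every used point of generator 2 with price above $1-\eta$ has $x-X_2(1-\eta)=O(\eta)$. Since the jump of $h$ at 1 is bounded away from zero, this forces $S_2(1)=\delta$. It also gives a constant $C$ such that

$$\text{units }t>S_1(1-\eta)+C\eta\text{ of generator 1 are dispatched after all of generator 2.} \tag{7}$$

Call $X=h+S_2$ *admissible* if $S_2(a)=0$ and $S_2(1)=\delta$. Its curve passes through the points

$$G_1=(\alpha,a),\qquad G_2=(X(1-),1),\qquad G_3=(\beta,1),\qquad G_4=(\beta,p_M).$$

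The curve is vertical up to $G_1$ and then horizontal for a length $2\eta q_*$. It next rises to $G_2$, moving right by at most $\delta$. It is horizontal from $G_2$ to $G_3$ and vertical from $G_3$ to $G_4$. Let $X^0$ be the admissible function for which generator 2 offers everything at price 1.

*Step* 3. *The problem of generator* 1. For admissible $X$, let $U_X(q)$ be the supremum of

$$\int_0^q[W(t,\phi(t))-W(t,G_4)]\,dt$$

over nondecreasing maps $\phi$ with $\phi\le G_3$. Since $W(t,\cdot)$ increases strictly from $G_3$ to $G_4$, an optimal placement puts all units priced above 1 at $G_4$. Hence $V_1(X)$ equals $\sup U_X$ plus a constant that does not depend on $X$, and for an optimal placement $S_1(1)$ maximizes $U_X$.

By (3), we have $W(t,s)\le W(t,G_2)+O(\eta)$ for all $s\le G_3$, and

$$W(t,G_2)-W(t,G_4)=A'(t)-\lambda B'(t)+O(\eta).$$

Therefore

$$U_X=A-\lambda B+O(\eta). \tag{8}$$

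Let $U_L$ and $U_H$ be the suprema of $U_{X^0}$ over $[0,q_*]$ and $[q_*,K_1]$. The function $U_{X^0}$ depends on $\lambda$ only through the term $-\lambda B$, so $U_H-U_L$ is continuous in $\lambda$. By (8) and Step 1, it changes sign. We fix $\lambda$ so that

$$0<U_H-U_L\le\eta^3. \tag{9}$$

We need two finer estimates. Between $G_1$ and $G_2$ we have $f(t+x(s))=(1+o(1))f(t+\alpha)$. The horizontal section at price $a$ therefore contributes $2\eta q_*f(t+\alpha)(1+o(1))$ to the integral of $Z(t,\cdot)$. The rise in price from $a$ to 1 contributes $-2\eta tf(t+\alpha)(1+o(1))$, and the accompanying movement to the right contributes between $0$ and $\overline f\delta$. Also $Z<0$ before $G_1$, and $Z>0$ between $G_2$ and $G_3$. It follows that, for small $\eta$,

$$W(t,G_1)>W(t,s)\qquad\text{if }t\le q_*-\kappa\text{ and }G_1<s\le G_3. \tag{10}$$

Similarly, for $t\ge q_*+\kappa$ and $s\le G_2$,

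$$W(t,G_2)-W(t,s)\ge\begin{cases}\underline f\kappa\eta,&p(s)\le1-\eta,\\ -\overline f\delta,&p(s)>1-\eta.\end{cases} \tag{11}$$

For $p(s)\le a$, this follows by adding the three contributions. For $p(s)>a$, the left side is at least $t\underline f(1-p(s))-\overline f\delta$.

*Step* 4. *There is no stable outcome.* Suppose that there is one. Let $\phi$ be the placement of generator 1, and let $q=S_1(1)$. By (6) and (8), $|q-q_*|>2\kappa$.

*Case* A. Suppose that $q<q_*-2\kappa$. Replacing $\phi(t)$ by $\min(\phi(t),G_1)$ for $t<q$ gives another placement. By (10) and optimality, $S_1$ is constant on $[a,1]$. Hence $\Gamma(X_2)$ is vertical at prices in $(a,1)$.

If $S_2(1-)>0$, generator 2 has a used point on this vertical section with $Q>0$. Its function $w$ increases strictly beyond that point, contrary to Lemma 4. Thus $X_1=X^0$. But then $q<q_*$ maximizes $U_{X^0}$, contrary to (9).

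*Case* B. Suppose that $q>q_*+2\kappa$. Replacing $\phi(t)$ by $\max(\phi(t),G_2)$ for $t\ge q_*+\kappa$ cannot increase the value. By (11),

$$\underline f\kappa\eta\,\big(S_1(1-\eta)-q_*-\kappa\big)\le K_1\overline f\delta,$$

so $S_1(1-\eta)\le q_*+\kappa+O(\eta)$. By (7), the units in $(q_*+3\kappa/2,\,q)$ are then dispatched after all of generator 2, and their prices exceed $1/2$.

Construct a placement on $\Gamma(X^0)$ as follows. Put each unit $t<q$ at $(q_0(e(t)),P(e(t)))$, and leave the other units at $G_4$. This keeps all prices unchanged and removes the output of generator 2 from in front of the units $t<q$. The first integral in (1) increases by at least $\kappa\underline f\delta/4$. The second does not decrease, since $X^0\le X_1$. Thus

$$U_{X_1}(q)\le U_H-\kappa\underline f\eta^2/4. \tag{12}$$

On the other hand, (6), (8), and (9) show that $U_L$ is the supremum of $U_{X^0}$ over $[0,q_*-2\kappa]$. By (10), in computing it we need only consider placements that put each unit at $G_4$ or at a point no later than $G_1$. These are also placements on $\Gamma(X_1)$. The functions $X_1$ and $X^0$ differ by at most $\delta$, and only on $(a,1)$. So by (1), the value of such a placement changes by at most $2\eta K_1\overline f\delta$. Using (9),

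$$U_{X_1}(q)=\sup U_{X_1}\ge U_L-O(\eta^3)\ge U_H-O(\eta^3).$$

This contradicts (12) for small $\eta$.

*Step* 5. *Removing the jumps.* Fix such an $\eta$, with $\delta\le K$. Approximate $h$ in $L^1$ by smooth functions with positive derivative and the same end values. By Lemma 3(ii), all sufficiently close approximations have no stable outcome. With Lemma 2, this proves (i).

For (ii), replace $h$ by the constant $\alpha$, and add two groups of $N$ identical generators. The first group has marginal cost $a$ and total capacity equal to the jump of $h$ at $a$. The second has marginal cost 1 and total capacity equal to the jump of $h$ at 1. The range is unchanged, and the market is in $\mathcal M(I,K)$ for large $N$. Suppose that it has a stable outcome for infinitely many $N$.

Consider either group, with marginal cost $c$. By Lemma 4, it offers nothing at prices up to $c$. Fix $r\in(c,p_M)$, and suppose that the group offers a total quantity $m>0$ at prices above $r$. Among the members offering above $r$, let $j$ be one that reaches capacity last in the dispatch. For the positions of its units $t\uparrow K_j$, the limit of $x-X_j(r)$ is at least $m-K_j$. Lemma 4(ii) now gives $m=O(1/N)$.

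Let $h^N$ be $\alpha$ plus the total supply of the two groups. We have shown that $h^N\to h$ in $L^1$, and the end values agree. Adding the output of the two groups to $q_0$ gives a stable outcome of the duopoly with $h^N$ in place of $h$. By Lemma 3(ii), this contradicts Step 4. ∎

## 4. Sufficiency of the condition.

Condition $(D_K)$ refers only to a horizontal section followed by a vertical one. The next lemma shows that it controls the response to every monotone curve. Each unit can then be placed at its own global optimum without violating monotonicity.

LEMMA 6. *Suppose that $(D_K)$ holds, $K_i\le K$, $[X(0-),X(p_M)+K_i]\subset I$, and $c$ is strictly increasing. If $0<t<t'<K_i$, $s$ maximizes $W(t,\cdot)$, and $s'$ maximizes $W(t',\cdot)$, then $s\le s'$.*

*Proof.* Suppose that $s'<s$. For $\tau\in[s',s]$ and $q\in\{t,t'\}$, define

$$a_q(\tau)=f(q+x(\tau))\,x'(\tau),\qquad d_q(\tau)=q\,f(q+x(\tau))\,p'(\tau),\qquad \theta(\tau)=\frac{t\,f(t+x(\tau))}{t'f(t'+x(\tau))}.$$

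Then $d_t=\theta d_{t'}$. By (4), the function $m(\tau)=p(\tau)-c(t')$ is positive, and it is nondecreasing.

For $s'\le\tau_0\le\tau$, condition (5) with $\alpha=x(\tau_0)$ and $\beta=x(\tau)$ gives $\int_{\tau_0}^\tau a_t\ge\theta(\tau)\int_{\tau_0}^\tau a_{t'}$. This is trivially true if $\alpha=\beta$. Integrating over level sets, we obtain

$$\int_{s'}^\tau g\,a_t\ \ge\ \theta(\tau)\int_{s'}^\tau g\,a_{t'} \tag{13}$$

for every nonnegative nondecreasing function $g$ on $[s',s]$.

Fix $\gamma>0$, and let

$$y(\tau)=\gamma+\int_{s'}^\tau(m\,a_{t'}-d_{t'})=\gamma+W(t',s')-W(t',\tau).$$

The optimality of $s'$ gives $y\ge\gamma$. The function $\Lambda(\tau)=\exp\int_{s'}^\tau(d_{t'}/y)$ is nondecreasing, and $(\Lambda y)'=\Lambda m\,a_{t'}$. Hence

$$\Lambda(\tau)y(\tau)=\gamma+\int_{s'}^\tau\Lambda m\,a_{t'}.$$

Define a positive function $z$ by

$$\Lambda(\tau)z(\tau)=\gamma\max\theta+\int_{s'}^\tau\Lambda m\,a_t.$$

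Applying (13) with $g=\Lambda m$ gives $z\ge\theta y$. Therefore, almost everywhere,

$$z'=m\,a_t-\frac zy\,d_{t'}\le m\,a_t-d_t.$$

Thus $\int_{s'}^s(m\,a_t-d_t)\ge z(s)-z(s')\ge-\gamma\max\theta$. Letting $\gamma\downarrow0$ shows that this integral is nonnegative. By (3),

$$W(t,s')-W(t,s)\ge\big(c(t')-c(t)\big)\int_{s'}^s a_t.$$

Finally, $x(s)>x(s')$, since otherwise the arc would be vertical and $W(t',s)>W(t',s')$. The right side is therefore positive, contradicting the optimality of $s$. ∎

THEOREM 7. *Suppose that $(D_K)$ holds. Then every market in $\mathcal M(I,K)$ has a profile of offers that is an equilibrium under every rationing rule. No two of these offers have horizontal sections at the same price.*

A fixed point of the optimal placements would not be enough, since each generator might then expect to win every tie. We avoid this by letting each generator respond to slightly cheaper versions of its rivals' offers.

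*Proof.* The supply functions of generator $i$ form a compact convex subset $\mathcal S_i$ of $L^1[0,p_M]$.

*Step* 1. *A perturbed fixed point.* For an integer $k\ge2$ and $S\in\prod_i\mathcal S_i$, let

$$c_i^k(t)=\Big(1-\frac1k\Big)c_i(t)+\frac{p_M\,t}{kK_i},\qquad X_i^k(p)=h(p)+\sum_{j\ne i}S_j\big(\min(p+1/k,\,p_M)\big),$$

with $X_i^k(0-)=h(0)$. Let $W_i^k$ be the corresponding function (2). By Lemma 6, any selection of maximizers of $W_i^k(t,\cdot)$ is a placement, and the maximizer is unique for all but countably many $t$. Let $T_i(S)\in\mathcal S_i$ be the supply function of this placement.

The map $T=(T_1,\dots,T_n)$ is continuous. Indeed, along a convergent sequence of profiles, Lemma 3(i) shows that the maximizers and their prices converge at each $t$ where the limiting maximizer is unique. Moreover, the $L^1$ distance between two supply functions equals the $L^1$ distance between their price functions. By Schauder's theorem, $T$ has a fixed point $S^k$. From now on $X_i^k$ refers to this fixed point, and $\phi_i^k$ and $b_i^k$ denote its placements and prices.

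*Step* 2. *The limit.* Pass to a subsequence along which $S^k\to S$ in $L^1$ and $\phi_i^k\to\phi_i$ pointwise. Then $X_i^k\to X_i=h+\sum_{j\ne i}S_j$ in $L^1$. By Lemma 3(i), $\phi_i(t)$ maximizes $W_i(t,\cdot)$ for every $t$. Its price $b_i(t)$ is the limit of $b_i^k(t)$, so $b_i$ is the offer corresponding to $S_i$. By (4), $b_i(t)>0$ and

$$x_i^k(\phi_i^k(t))\to X_i(b_i(t)-). \tag{14}$$

*Step* 3. *There are no ties.* Suppose that $S_i$ and $S_j$ both jump at $p$, where $i\ne j$. Then $p>0$. Choose $t_i\in(S_i(p-),S_i(p))$ and $t_j\in(S_j(p-),S_j(p))$. After passing to a subsequence, and exchanging $i$ and $j$ if necessary, we may assume that $r^k:=b_i^k(t_i)\ge b_j^k(t_j)$. Then $r^k\to p$ and $S_j^k(r^k)\ge t_j$. The shift in the definition of $X_i^k$ gives

$$x_i^k(\phi_i^k(t_i))\ge X_i^k(r^k-)\ge h(r^k)+t_j+\sum_{l\ne i,j}S_l^k(r^k).$$

Since $\liminf S_l^k(r^k)\ge S_l(p-)$, the right side has lower limit at least $X_i(p-)+t_j-S_j(p-)$. This contradicts (14).

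Because $h$ is continuous, it follows that $X_i$ has no jump at $b_i(t)$ for almost every $t$. Every dispatch therefore induces the placement $\phi_i$ almost everywhere. This placement maximizes the first integrand in (3) pointwise, so the outcome is stable. Lemma 2 completes the proof. ∎

Theorems 5 and 7 together give the characterization.

COROLLARY 8. *Let $f$ be continuous and positive on $I$, and let $K>0$. Whatever rationing rules are used, the following are equivalent:*

(i) *condition $(D_K)$ holds;*

(ii) *every market in $\mathcal M(I,K)$ has an equilibrium;*

(iii) *every duopoly in $\mathcal M(I,K)$ with constant marginal costs has an equilibrium;*

(iv) *every market in $\mathcal M(I,K)$ with constant marginal costs and demand independent of price has an equilibrium.*

The condition is easy to check. If $f$ is log-convex on $I$, then $f(z+t)/f(\beta+t)$ is nonincreasing in $t$ for $z<\beta$, so $(D_K)$ holds for every $K$. This covers uniform, exponential, and Pareto shocks whose support contains the range of the market.

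If $f$ is continuously differentiable, logarithmic differentiation shows that $(D_K)$ is equivalent to

$$\frac{f(y)-f(x)}{F(y)-F(x)}-\frac{f'(y)}{f(y)}\le\frac1t\qquad\text{for }x<y,\ \ 0<t\le K,\ \ [x-t,y]\subset I. \tag{15}$$

The first quotient is an average of $f'/f$ over $[x,y]$. So it suffices that $f'/f$ vary by at most $1/K$ on $I$.

For a logistic distribution with scale parameter $\ell$, we have $f=F\bar F/\ell$, and the left side of (15) equals $(F(y)-F(x))/\ell$. With $I=\mathbb R$, equilibrium is therefore guaranteed exactly when $K\le\ell$. For a normal distribution, the left side tends to infinity as $y\to\infty$ with $x$ fixed. With $I=\mathbb R$, no bound on the size of generators guarantees an equilibrium.

## 5. An example.

The markets of Theorem 5 use either a specially shaped demand curve or many generators. We now show that neither feature is needed for nonexistence. Let demand be $\varepsilon-p$, and let

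$$p_M=10,\qquad K_1=9,\quad c_1=0,\qquad K_2=2,\quad c_2=4. \tag{16}$$

THEOREM 9. *Let $\varepsilon$ be normal with mean $\mu$ and standard deviation $\sigma$. For every sufficiently small $\sigma>0$, there is a nonempty open interval of values of $\mu$ in $[16.1,16.3]$ for which the duopoly* (16) *has no equilibrium under any rationing rule.*

*Proof.* Let $S^0(p)=\min((p-4)^+,2)$, which is the offer generator 2 would make as a monopolist. Put $X^0(p)=p+S^0(p)$.

*Step* 1. *The offer of generator* 2. We claim that in any stable outcome the function $g=S_2-S^0$ is continuous and nonnegative, vanishes outside $(4,6)$, and satisfies

$$g(r)>0\ \Longrightarrow\ S_1(r)>8. \tag{17}$$

By Lemma 4, $S_2(4)=0$. Since $X_2$ has slope at least 1, Lemma 4(iii) gives $S_2(p-)\ge p-4$ at each $p>4$ in the support of $dS_2$. If $S_2(r)<S^0(r)$, the first support point $p\ge r$ would violate this inequality. Hence $g\ge0$, and $g$ vanishes outside $(4,6)$.

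Next, suppose that $p>4$ is in the support of $dS_2$ and $g(p)>0$. Then

$$S_1(r)>S_1(p-)\quad\text{for all }r>p. \tag{18}$$

Otherwise $X_2$ would have no jump at $p$ and would have slope 1 just above $p$. At prices $r$ just above $p$, the integrand defining $w$ for generator 2 would then have the sign of $r-4-S_2(r)<0$. This contradicts Lemma 4.

Now suppose that $S_2$ jumps at $p$. Then $g(p)>0$, so (18) applies. If $S_1$ also jumps at $p$, Lemma 4(i) requires each generator's units at this price to be dispatched before the other's, which is impossible. If $S_1$ does not jump, then by (18) the support of $dS_1$ accumulates at $p$ from above. The right end of the horizontal section of $\Gamma(X_1)$ at $p$ is then used, again contradicting Lemma 4(i). Thus $g$ is continuous.

Finally, let $g(r)>0$, and let $p$ be the smallest maximizer of $g$ on $[4,r]$. For $4\le r'<p$ we have $S_2(p)-S_2(r')>p-r'$. Hence $p$ is in the support of $dS_2$, and by (18) it is in the support of $dS_1$. The left difference quotients of $X_1$ at $p$ exceed 2, so Lemma 4(iii) gives $S_1(r)\ge S_1(p-)\ge2p>8$. This proves (17).

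*Step* 2. *Best responses to $S^0$.* Let $\mu\in M=[16.1,16.3]$. If the shock equals $\mu$, generator 1 can obtain any price $p\in[(\mu-5)/2,10]$, with profit $p(\mu-X^0(p))$. This profit is strictly decreasing up to $p=6$ and strictly concave on $[6,10]$. Its two local maxima are at the (quantity, price) points

$$H=\Big(9,\ \frac{\mu-5}2\Big),\qquad L=\Big(\frac{\mu-2}2,\ \frac{\mu-2}2\Big).$$

At $\mu=16.1$ their profits are $49.95$ and $49.7025$, respectively. At $\mu=16.3$ they are $50.85$ and $51.1225$.

For any offer made against $S^0$, the sum of price and output is 1-Lipschitz in the shock, so realized profit is 10-Lipschitz. Expected profit thus differs from the profit at $\mu$ by at most $10\sigma$. By compactness, for small $\sigma$ and all $\mu\in M$, every best response $S$ to $S^0$ passes within $0.01$ of $H$ or of $L$. We call it *high* or *low* accordingly. Then

$$S(5.7)>8.9\ \text{ if $S$ is high},\qquad S(7)\le\mu/2-0.99<7.2\ \text{ if $S$ is low}. \tag{19}$$

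For small $\sigma$, all best responses are high at $\mu=16.1$, and all are low at $\mu=16.3$. Fix such a $\sigma$.

By Lemma 4(iii), a support point $p\in(4,6]$ of a best response has $S(p-)\ge2p>8$. Hence a low best response is constant on $[4,6]$.

Every best response has $S(4)\le8$. Otherwise, just above its last support point in $[0,4]$, the integrand defining $w$ would have the sign of $r(X^0)'(r)-S(r)\le2r-S(4)<0$, contrary to Lemma 4. So a high best response offers a positive quantity at prices in $(4,5.7]$.

It follows that $S^0$ and a high best response never form a stable outcome. Indeed, generator 2 would have used points at the prices 4 and 6. Between them $Q=p-4$, so its integrand is

$$f(Q+x)\,(p-4)\,(x'-p').$$

This is nonnegative. Its integral is positive, because $x-p$ is the supply of generator 1 and increases at prices in $(4,5.7]$. The two used points cannot both maximize $w$.

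*Step* 3. *The gap between the two regimes.* Consider the set of $\mu\in M$ at which there is a low best response to $S^0$. It is closed, by Helly's theorem, Lemma 3(i), and (19). It contains $16.3$ but not $16.1$. Let $\mu^*>16.1$ be its smallest element. We claim that there is no stable outcome for any $\mu<\mu^*$ sufficiently close to $\mu^*$.

Suppose instead that there are stable outcomes for a sequence $\mu^k\uparrow\mu^*$ with $\mu^k<\mu^*$. Each has $S_1^k(6)>8$. This follows from (17) if $S_2^k\ne S^0$, and otherwise from the fact that $S_1^k$ is high. By Lemma 3(ii), there is a stable outcome $(S_1,S_2)$ at $\mu^*$ with $S_1(7)\ge8$. If $S_2=S^0$, then $S_1$ would be a high best response, which Step 2 excludes. Hence $g=S_2-S^0$ is positive on some interval.

Let $S^L$ be a low best response to $S^0$ at $\mu^*$, and let $q_L$ be its value on $[4,6]$. Both $X^0$ and $X_1=X^0+g$ are continuous, so an offer determines its placement on either curve. Write

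$$\Delta(S)=v(S;X^0)-v(S;X_1).$$

Since $S^L$ is optimal against $X^0$ and $S_1$ is optimal against $X_1$,

$$\Delta(S_1)\le\Delta(S^L). \tag{20}$$

The first integral in (1) makes a nonnegative contribution to $\Delta(S_1)$. It contributes nothing to $\Delta(S^L)$, since $S^L$ offers no units at prices in $(4,6)$. Therefore

$$\Delta(S_1)-\Delta(S^L)\ge\int_4^6\int_{X^0(r)}^{X_1(r)}\big[S_1(r)\,f(S_1(r)+x)-q_L\,f(q_L+x)\big]\,dx\,dr.$$

Wherever $g(r)>0$, we have $q_L<8<S_1(r)\le9$ by (17), and $x\le X_1(6)=8$. By (19), the midpoint of $q_L+x$ and $S_1(r)+x$ is at most $12.005+\mu^*/4$, which is less than $\mu^*$. The larger of these two arguments is thus closer to the mean, so $f(S_1(r)+x)>f(q_L+x)$. The double integral is positive, contradicting (20). This proves the claim, and Lemma 2 completes the proof. ∎

The conclusion is robust. Fix one of the pairs $(\mu,\sigma)$ in the theorem. By Lemma 3(ii), there is an $\eta>0$ such that, at every profile of offers, some generator can gain at least $\eta$ by deviating. The same lemma shows that nonexistence persists when small positive quadratic terms are added to the costs, making them strictly convex.

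The duopoly (16) also has no equilibrium that is ex post optimal over its whole range $[0,21]$, since such a profile would be an equilibrium for every distribution. Yet by Theorem 7 it does have an equilibrium when the shock is uniform on $[0,21]$ or exponential on $[0,\infty)$. With costs, capacities, and the demand curve held fixed, the existence of an equilibrium depends on the distribution of the shock.
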